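\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf On the Size of Semidefinite Approximations of Semi-Infinite Constraints in Model Predictive Control and Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expanding trajectories in exponentially decaying basis functions turns the constrained linear quadratic regulator problem into a program with semi-infinite constraints. We show that for suitable lightly damped basis functions, whose number is large but fixed, no linear matrix inequality, with any number of auxiliary variables, approximates such a constraint accurately with substantially fewer rows than plain constraint sampling. The same argument shows that, for fixed $n>192$ and small $\epsilon$, every semidefinite $\epsilon$-approximation of the set of quartic polynomials bounded by one on $[0,1]^n$ has size at least $\epsilon^{-n/16+12}$. It also yields, for every $\gamma>0$, polytopes of bounded dimension with an arbitrarily large number $P$ of vertices, whose semidefinite lifts have size at least $P^{1-\gamma}$.
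\end{abstract}

\section{Outline}
Sec.~\ref{Sec:Not} introduces the semi-infinite constraint that arises in the model predictive control (MPC) scheme of Muehlebach and D'Andrea \cite{MD}. Sec.~\ref{Sec:Main} compares constraint sampling with arbitrary semidefinite approximations, states the three main results, and relates them to earlier work. The proofs occupy the next four sections. Sec.~\ref{Sec:Fact} converts an approximation into a factorization of a non-negative quartic form that is not a sum of squares. Sec.~\ref{Sec:Band} shows that the two factors cannot both be band-limited, whatever their size. Sec.~\ref{Sec:Red} shows that small factors can be made band-limited by averaging. Sec.~\ref{Sec:Low} combines these facts. Sec.~\ref{Sec:Add} discusses consequences for other MPC formulations and for polynomial optimization.

\section{Notation}\label{Sec:Not}
In \cite{MD}, states and inputs are linear combinations of $s$ real basis functions $\tau=(\tau_1,\dots,\tau_s)$ on $[0,\infty)$. We work with the following assumptions:
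\begin{itemize}
\item[A1)] The functions $\tau_1,\dots,\tau_s$ form an orthonormal system in $L^2(0,\infty)$.
\item[A2)] There is a matrix $M_s\in\R^{s\times s}$ with $\dot\tau=M_s\tau$.
\item[A3)] Every eigenvalue $\lambda$ of $M_s$ satisfies $|\lambda|\leq 1$ and $\operatorname{Re}\lambda\leq-\zeta$, where $0<\zeta\leq 1/2$.
\end{itemize}
Assumptions A1 and A2 are those of \cite{MD}. Assumption A3 only fixes the unit of time and gives a name to the damping. A two-sided bound on a state or an input confines the corresponding parameter vector to the set
\begin{equation}
\mathcal{C}:=\{\eta\in\R^s \;|\; |\tau(t)\T\eta|\leq 1,~\forall t\in[0,\infty)\}. \label{eq:C}
\end{equation}
We also consider the set $\mathcal{P}_n$ of real polynomials $f$ of degree at most four in $n$ variables that satisfy $|f|\leq 1$ on $[0,1]^n$. A set $S$ is called an \emph{$\epsilon$-approximation} of $\mathcal{C}$ if
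\begin{equation*}
(1-\epsilon)\,\mathcal{C}\subset S\subset\mathcal{C},
\end{equation*}
and likewise for other sets in place of $\mathcal{C}$.

A set has a \emph{lift of size $r$} if it is an affine image of $\{z\in\R^m \;|\; L(z)\succeq 0\}$, where $L$ is an affine map into the real symmetric $r\times r$ matrices. The number $m$ of variables is not restricted, and linear equations are free, since they can be eliminated. Several constraints are stacked along the diagonal of $L$. Hence a linear inequality contributes one to the size, and second-order cone and sum-of-squares formulations are included.

The Euclidean and maximum norms are denoted by $|\cdot|$ and $|\cdot|_\infty$, the spectral and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_\text{F}$, and the conjugate transpose by $^*$. The letter $C$ stands for positive constants that may change from line to line. They may depend on parameters that are held fixed, such as dimensions and degrees, but never on the size $r$, the accuracy, the damping, or the resolution of a grid. The same applies to the $O$-notation.

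\section{Approximations of the semi-infinite constraint}\label{Sec:Main}
Two of the strategies proposed in \cite[Sec.~3]{MD} replace $\mathcal{C}$ by a description that is computed offline: a polyhedron obtained by constraint sampling, and linear matrix inequalities obtained from sums of squares. Both are lifts. The question addressed here is how much can be gained over sampling by the best lift.

\subsection{Constraint sampling}
The following estimate quantifies the reasoning in \cite[Sec.~3.1 and Sec.~9]{MD} and serves as the benchmark.

\begin{proposition}\label{Prop:Sampling}
Under Assumptions A1--A3, and for $0<\epsilon<1$, the set $\mathcal{C}$ has an $\epsilon$-approximation given by at most $C\zeta^{-1}\ln(1/\zeta)\,\epsilon^{-1/2}$ linear inequalities, where $C$ depends only on $s$.
\end{proposition}
\begin{proof}
Let $f=\tau\T\eta\neq0$ and $\bar f:=\sup_{t\geq0}|f(t)|$. By the Cayley--Hamilton theorem, $f$ solves a monic linear differential equation of order $s$. By A3, its coefficients lie in a compact set depending only on $s$. Compactness then gives $\max_{i<s}|f^{(i)}(t)|\leq C\max_{[t,t+1]}|f|$, and consequently $|\ddot f|\leq C\bar f$. The Schur form of the companion matrix shows that $|f(t)|\leq C(1+t)^{s-1}e^{-\zeta t}\bar f$. Thus $|f|$ attains its maximum in $[0,T_\text{c}]$ with $T_\text{c}=C\zeta^{-1}\ln(1/\zeta)$, either at zero or at a stationary point. A grid on $[0,T_\text{c}]$ that starts at zero and has spacing $\sqrt{\epsilon}/C$ therefore contains a point with $|f|\geq(1-\epsilon)\bar f$. Imposing $|f|\leq1-\epsilon$ on this grid yields the approximation.
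\end{proof}

In the same way, sampling on a uniform grid that includes the faces of the cube gives an $\epsilon$-approximation of $\mathcal{P}_n$ with $O(\epsilon^{-n/2})$ linear inequalities.

\subsection{Semidefinite approximations}
Lifts are often far smaller than sampling. Non-negative univariate polynomials have an exact lift \cite{Nesterov}, and a disk has polyhedral $\epsilon$-approximations with lifts of size $O(\ln(1/\epsilon))$ \cite{BTN}. The non-negativity of an algebraic or trigonometric polynomial of fixed degree at $N$ equidistant points has lifts of size polylogarithmic in $N$ \cite{BFMP,FSP} (in \cite{FSP}, when the degree divides $N$). One might therefore expect that, for fixed $s$, the factor $1/\zeta$ in Prop.~\ref{Prop:Sampling} can be replaced by a power of its logarithm. The first result shows that in the worst case almost nothing can be saved.

\begin{theorem}\label{Thm:MPC}
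For every $\gamma\in(0,1/2)$ there exist $s$ and $\zeta_0>0$ with the following property. For each $\zeta\in(0,\zeta_0)$ there are $s$ basis functions fulfilling A1--A3 such that every lift of every $\zeta^\gamma$-approximation of $\mathcal{C}$ has size at least $\zeta^{-1+2\gamma}$.
\end{theorem}

At the same accuracy and for small $\zeta$, sampling requires at most $\zeta^{-1-\gamma}$ inequalities. Its exponent is therefore optimal up to $3\gamma$ among all semidefinite formulations.

The second result concerns a single set, which does not change with the accuracy.

\begin{theorem}\label{Thm:Quartic}
Let $n>192$ be fixed. For all sufficiently small $\epsilon>0$, every lift of every $\epsilon$-approximation of $\mathcal{P}_n$ has size at least $\epsilon^{-n/16+12}$.
\end{theorem}

The best exponent of $1/\epsilon$ thus grows linearly in $n$, as it does for sampling. The closest earlier result is Scheiderer's disproof of the Helton--Nie conjecture \cite{Scheiderer}, according to which non-negative quartics in sufficiently many variables have no exact lift; see also \cite{Fawzi}. That result gives no rate. Lower bounds with rates are available for particular sum-of-squares hierarchies \cite{BaldiSlot}, and for arbitrary lifts when the dimension tends to infinity \cite{LRS,GHR,BI}. We are not aware of an earlier lower bound by a power of $1/\epsilon$ that holds for a fixed convex semialgebraic set and for arbitrary semidefinite lifts.

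The third result is about exact lifts.

\begin{theorem}\label{Thm:Polytope}
For every $\gamma>0$ there exist $n$ and $d_0\geq2$ such that, for all sufficiently large primes $N$, the polytope
\begin{equation*}
\operatorname{conv}\{(x^a)_{1\leq a_1+\dots+a_n\leq d_0} \;|\; x\in\{0,\dots,N-1\}^n\},
\end{equation*}
which has $P=N^n$ vertices and a dimension bounded independently of $N$, has no lift of size less than $P^{1-\gamma}$.
\end{theorem}

A lift of size $P$ always exists. In bounded dimension, counting arguments give lower bounds of order about $P^{1/4}$ for generic or non-explicit polytopes \cite{GRT,BDP}. A bound of $P^{1-o(1)}$ is obtained in \cite{KSZ}, for polyhedral lifts and in dimension $P^{o(1)}$.

All three results are asymptotic, and the dimensions produced by the proofs of Thm.~\ref{Thm:MPC} and Thm.~\ref{Thm:Polytope} are very large. The results concern descriptions that are fixed in advance. They do not restrict the active-set method of \cite[Sec.~4]{MD}, which selects its sampling instants anew for each problem instance.

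\section{Factorizations and Properties B1--B3}\label{Sec:Fact}
The first lemma is a version of the factorization theorem in \cite{GPT}.

\begin{lemma}\label{Lem:Fact}
Let $S\neq\emptyset$ have a lift of size $r$. Then there are positive semidefinite matrices $U(\ell)$ and $V(\eta)$, of a common size at most $r+1$, such that $\ell(\eta)=\tr U(\ell)V(\eta)$ for all $\eta\in S$ and all affine functions $\ell$ that are non-negative on $S$.
\end{lemma}
\begin{proof}
Write $S=\Pi(\{z\;|\;L(z)\succeq0\})$ with $\Pi$ affine, and restrict $z$ to the affine hull of the feasible set. The kernel of $L$ at a relative interior point is contained in the kernel of $L(z)$ for every feasible $z$, and hence for every $z$ in the affine hull. After removing this common kernel, the inequality is strictly feasible. Semidefinite duality gives $\ell(\Pi(z))=\tr YL(z)+c$ for all $z$, with $Y\succeq0$ and $c\geq0$. We set $U(\ell)=\operatorname{diag}(Y,c)$ and $V(\eta)=\operatorname{diag}(L(z),1)$, where $z$ is a feasible preimage of $\eta$.
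\end{proof}

All lower bounds are derived from the form
\begin{equation*}
F(v):=v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2+v_4^4-4v_1v_2v_3v_4,
\end{equation*}
which is non-negative on $\R^4$, but is not a sum of squares of quadratic forms \cite{ChoiLam}. We define
\begin{equation*}
\mathcal{X}:=\{0,1/N,\dots,(N-1)/N\}^n,\qquad P:=N^n,
\end{equation*}
and denote by $\mathcal{Q}_d$ the compact set of polynomial maps $q:\R^n\to\R^4$ of degree at most $d$ that map $[0,1]^n$ into $[-3,3]^4$. An \emph{$\epsilon$-factorization} of size $r$ and degree $d$ consists of real positive semidefinite $r\times r$ matrices $U(x)$ and $V(q)$ with
\begin{equation}
|\tr U(x)V(q)-F(q(x))|\leq\epsilon,\quad\forall x\in\mathcal{X},~q\in\mathcal{Q}_d. \label{eq:fact}
\end{equation}
It is called \emph{normalized} if it has the following properties:
\begin{itemize}
\item[B1)] $P^{-1}\sum_{x}U(x)\preceq I$, and $U(x)\preceq rI$ for all $x$.
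\item[B2)] The upper left entry of each $U(x)$ is one.
\item[B3)] $V$ is measurable, and $\tr V(q)\leq 2(F_0+1)$ for all $q$, where $F_0:=\max_{[-3,3]^4}F$.
\end{itemize}
The next lemma uses a rescaling of the kind introduced in \cite{BDP}.

\begin{lemma}\label{Lem:Norm}
For $0<\epsilon\leq1$, an $\epsilon$-factorization of size $r$ gives rise to a normalized $2\epsilon$-factorization of the same degree and of size at most $r+1$.
\end{lemma}
\begin{proof}
By compressing all matrices to the range of $\sum_xU(x)$, we may assume that this sum is invertible. Let $U_0$ maximize the determinant on the convex hull of the $U(x)$. The first-order optimality condition reads $\tr U_0^{-1}U(x)\leq r$, which implies $U(x)\preceq rU_0$. Put $G:=U_0+P^{-1}\sum_xU(x)$. By \eqref{eq:fact}, $\tr GV(q)\leq2(F_0+1)$. Replacing $U$ by $G^{-1/2}UG^{-1/2}$ and $V$ by $G^{1/2}VG^{1/2}$ gives B1 and the bound in B3. Next, we partition $\mathcal{Q}_d$ into finitely many Borel sets, on each of which every $F(q(x))$ varies by at most $\epsilon$, and use a single value of $V$ on each set. Finally, we pass to $\operatorname{diag}(1,U)$ and $\operatorname{diag}(0,V)$.
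\end{proof}

\section{Band-limited factorizations}\label{Sec:Band}
The idea of extracting a sum of squares from a Taylor expansion at a zero goes back to \cite{Scheiderer}, see also \cite{Fawzi}. There, one factor is smooth near a generic point, in a neighborhood whose size is not controlled. We show that if both factors are band-limited, the obstruction is stable under perturbations, uniformly in the size of the matrices.

We use the matrix Fej\'er--Riesz theorem \cite{Rosenblum}: a positive semidefinite matrix-valued trigonometric polynomial in one variable can be written as $a(t)^*a(t)$, where $a$ is a square, complex matrix-valued trigonometric polynomial of at most the same degree.

\begin{proposition}\label{Prop:Band}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $D>0$, and let $U$ and $V$ be trigonometric polynomials on $\R^4$ with frequencies in $D^{-1}\Z^4\cap[-1,1]^4$, whose values are real positive semidefinite matrices of an arbitrary common size. Then the inequality
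\begin{equation}
|\tr U(v)V(w)-F(v-w)|\leq\epsilon_0(1+|v|+|w|)^5 \label{eq:band}
\end{equation}
fails for some $v,w\in\R^4$.
\end{proposition}
\begin{proof}
Assume that \eqref{eq:band} holds everywhere with $\epsilon_0=\varrho^8$, $0<\varrho\leq1$. In three steps we construct a sum of squares of quadratic forms that is within $O(\varrho)$ of $4F$. All constants in this proof are absolute. Let $\mathcal{U}:=\{0,\dots,4\}^4$, and note that a quartic form is determined by its values on $\mathcal{U}$.

Step 1): Fix $u\in\mathcal{U}$. The Fej\'er--Riesz theorem yields
\begin{equation*}
U(tu)=a(t)^*a(t),\qquad V(tu)=b(t)b(t)^*,
\end{equation*}
where $a$ and $b$ have frequencies in $[-16,16]$. Let $\kappa$ be a fixed Schwartz function whose Fourier transform is one on this interval. Then $a$ and $b$ are reproduced by convolution with $\kappa$, and their $i$th derivatives are obtained by convolution with $\kappa^{(i)}$.

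The function $h(t,t'):=a(t)b(t')$ satisfies
\begin{equation*}
\|h(t,t')\|_\text{F}^2=\tr U(tu)V(t'u)\leq C(1+|t|+|t'|)^5.
\end{equation*}
By the reproducing formula, its partial derivatives up to order three have Frobenius norm at most $C$ on $[-2,2]^2$. We further define
\begin{equation*}
\bar U:=\sum_{u'\in\mathcal{U}}\int_\R\frac{U(tu')}{(1+|t|)^7}\dt,\qquad
\bar V:=\sum_{u'\in\mathcal{U}}\int_\R\frac{V(tu')}{(1+|t|)^7}\dt.
\end{equation*}
These matrices do not depend on $u$. The Cauchy--Schwarz inequality, applied to the reproducing formula, and \eqref{eq:band} give
\begin{equation}
a^{(i)}(0)^*a^{(i)}(0)\preceq C\bar U\quad(i=1,2),\qquad \ddot b(0)\ddot b(0)^*\preceq C\bar V,\qquad \tr\bar U\bar V\leq C. \label{eq:bars}
\end{equation}
Adding a sufficiently small multiple of $I$ to $\bar U$ makes it invertible and preserves \eqref{eq:bars}.

Step 2): Partial derivatives of $h$ are indicated by subscripts, and errors are measured in the Frobenius norm. By \eqref{eq:band},
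\begin{equation}
\|h(t,t')\|_\text{F}=\sqrt{F(u)}\,(t-t')^2+O(\varrho^4)\quad\text{on }[-2,2]^2. \label{eq:h}
\end{equation}
Hence $h(t,t)=O(\varrho^4)$. Difference quotients with step $\varrho^2$ show that $h_1(t,t)$ and $h_2(t,t)$ are $O(\varrho^2)$ for $|t|\leq1$. The function $t\mapsto h_1(t,t)-h_2(t,t)$ has a bounded second derivative, and its first derivative is $h_{11}-h_{22}$. A difference quotient with step $\varrho$ therefore gives
\begin{equation}
h_{11}(0,0)=h_{22}(0,0)+O(\varrho)=a(0)\ddot b(0)+O(\varrho). \label{eq:swap}
\end{equation}
Moreover, $h(\varrho,0)=\varrho^2h_{11}(0,0)/2+O(\varrho^3)$. Together with \eqref{eq:h} and \eqref{eq:swap}, this implies
\begin{equation}
\|a(0)\ddot b(0)\|_\text{F}^2=4F(u)+O(\varrho). \label{eq:value}
\end{equation}

Step 3): Let $G:=U(0)+\varrho^2\bar U$, and define for all $u\in\R^4$
\begin{equation*}
\Sigma(u):=\Big\|G^{-1/2}\,\frac{\mathrm{d}^2}{\mathrm{d}t^2}U(tu)\Big|_{t=0}\,V(0)^{1/2}\Big\|_\text{F}^2 .
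\end{equation*}
Every entry of the matrix inside the norm is a real quadratic form in $u$, so $\Sigma$ is a sum of squares. We evaluate it at $u\in\mathcal{U}$, where $V(0)^{1/2}$ may be replaced by $b(0)$. With all functions evaluated at zero,
\begin{equation*}
\Big(\frac{\mathrm{d}^2}{\mathrm{d}t^2}(a^*a)\Big)b=\ddot a^*h+2\dot a^*h_1+a^*h_{11}.
\end{equation*}
By \eqref{eq:bars}, the matrices $G^{-1/2}\dot a^*$ and $G^{-1/2}\ddot a^*$ have spectral norm $O(1/\varrho)$, whereas $\|G^{-1/2}a^*\|\leq1$. Step 2 thus leads to
\begin{equation*}
\Sigma(u)^{1/2}=\|G^{-1/2}U(0)\ddot b\|_\text{F}+O(\varrho).
\end{equation*}
We have $U(0)-\varrho^2\bar U\preceq U(0)G^{-1}U(0)\preceq U(0)$. The first inequality follows by substituting $U(0)=G-\varrho^2\bar U$ and expanding, and the second from $U(0)\preceq G$. Since $\tr\ddot b^*\bar U\ddot b\leq C$ by \eqref{eq:bars}, we conclude from \eqref{eq:value} that $\Sigma(u)=4F(u)+O(\varrho)$ for all $u\in\mathcal{U}$.

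The sums of squares of quadratic forms constitute a closed cone that does not contain $4F$. Therefore $\varrho$ is bounded below by a positive absolute constant.
\end{proof}

\section{Reduction to band-limited factorizations}\label{Sec:Red}
We now average a factorization with respect to random polynomial maps. Replacing a positive semidefinite factor by one of low degree is the strategy of \cite{LRS} and \cite{BI} on the Boolean cube. The combination of high moments with limited independence is familiar from randomness extraction \cite{Raz}. Here both factors have to be treated at once, in a fixed dimension.

\subsection{A moment bound}
The non-commutative Khintchine inequality \cite{LP,Buchholz} states that for symmetric matrices $Y_i$, independent uniform signs $\varepsilon_i$, and integers $p\geq1$,
\begin{equation}
\E\tr\Big(\sum_i\varepsilon_iY_i\Big)^{2p}\leq(2p)^p\tr\Big(\sum_iY_i^2\Big)^p. \label{eq:NCK}
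\end{equation}
A finite family of random complex numbers $\chi_i$ of modulus one is called \emph{$(p,\delta)$-uniform} if $|\E\prod_i\chi_i^{l_i}|\leq\delta$ for every nonzero integer vector $l$ with $\sum_i|l_i|\leq2p$.

\begin{lemma}\label{Lem:Mom}
If the $\chi_i$ are $(p,\delta)$-uniform and the $Y_i$ are real symmetric $r\times r$ matrices, then
\begin{equation}
\E\Big\|\sum_i\chi_iY_i\Big\|\leq2\sqrt{2p}\,\Big[\tr\Big(\sum_iY_i^2\Big)^p\Big]^{\frac1{2p}}+(r\delta)^{\frac1{2p}}\sum_i\|Y_i\|. \label{eq:mom}
\end{equation}
\end{lemma}
\begin{proof}
Let $Z=\sum_i\chi_iY_i$, so that $(\E\|Z\|)^{2p}\leq\E\tr(ZZ^*)^p$. Expanding the product shows that the right-hand side differs by at most $r\delta(\sum_i\|Y_i\|)^{2p}$ from its value for independent $\chi_i$ that are uniform on the circle. In the latter case, the coefficients $\operatorname{Re}\chi_i$ are independent, symmetric, and bounded by one. We condition on their moduli, apply \eqref{eq:NCK}, and use that $X\mapsto\tr X^p$ is monotone on positive semidefinite matrices. The coefficients $\operatorname{Im}\chi_i$ are treated in the same way. The triangle inequality for the norm $(\E\tr(ZZ^*)^p)^{1/(2p)}$ completes the proof.
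\end{proof}

\subsection{Averaging of both factors}
Let $g:[0,1]^n\to[0,1]^j$ be a polynomial map of degree at most $d_g$, where $d_g\geq1$, and let $\mathcal{Y}:=g(\mathcal{X})$. Given a normalized factorization and $y\in\mathcal{Y}$, we define
\begin{equation*}
m_y:=\frac{|\{x\in\mathcal{X}\;|\;g(x)=y\}|}{P},\qquad U_y:=\frac1P\sum_{g(x)=y}U(x),\qquad\theta:=\max_{y\in\mathcal{Y}}\|U_y\|.
\end{equation*}
Properties B1 and B2 imply $\sum_yU_y\preceq I$ and $m_y\leq\theta$.

\begin{proposition}\label{Prop:Red}
For all positive integers $n,j,p$ and every $\nu\in(0,1]$ there exists $\sigma_0>0$ such that the following holds for $0<\sigma\leq\min\{\sigma_0,1/N\}$. Suppose that $|y-y'|_\infty\geq\sigma$ for distinct $y,y'\in\mathcal{Y}$. Then every normalized $\sigma^{8p-4+9\nu}$-factorization of size $r$ and degree $(2p-1)d_g$ satisfies
\begin{equation}
\Delta:=r^{\frac1{2p}}\Big[\Big(\frac rP\Big)^{\frac12}|\mathcal{Y}|^{1-\frac1{2p}}+\theta^{\frac12}\Big]\geq D^{-45},\qquad D:=\sigma^{-(2p-1+2\nu)}. \label{eq:Delta}
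\end{equation}
\end{proposition}
\begin{proof}
We assume $\Delta<D^{-45}$ and derive a contradiction in five steps. The first two steps define averaged factors. The next two show that their high frequencies are negligible, and the last applies Prop.~\ref{Prop:Band}. Constants depend only on $n,j,p,\nu$. The assumption implies $r\leq P\leq\sigma^{-n}$. We write $\epsilon:=\sigma^{8p-4+9\nu}=\sigma^\nu D^{-4}$, and call $\xi\in\Z^4$ \emph{high} if $|\xi|_\infty>\sigma^\nu D$.

Step 1): Let $q_1:\R^n\to\R^4$ and $q_2:\R^j\to\R^4$ be random polynomial maps of degree at most $2p-1$. All their coefficients are independent and have a fixed smooth density, whose support is so small that both maps send the unit cubes into $[-1/4,1/4]^4$. Let $c\in[-2,2]^4$ be an independent random vector with a uniform distribution. Then
\begin{equation*}
q:=q_1-q_2\circ g-c\in\mathcal{Q}_{(2p-1)d_g}.
\end{equation*}

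We claim that for high $\xi$ both families
\begin{equation*}
(e^{\ii\xi\T q_1(x)})_{x\in\mathcal{X}},\qquad(e^{\ii\xi\T q_2(y)})_{y\in\mathcal{Y}}
\end{equation*}
are $(p,\delta)$-uniform, where $\delta$ does not depend on $\xi$ and decays faster than any power of $\sigma$. Consider a nonzero integer vector $(l_x)$ with $\sum_x|l_x|\leq2p$. Its support has at most $2p$ points, any two of which differ by at least $\sigma$ in some coordinate. Hence there is a product of at most $2p-1$ affine functions that equals one at one point of the support and zero at the others, and whose coefficients have absolute sum at most $(2/\sigma)^{2p-1}$. It follows that some monomial $x^a$ of degree at most $2p-1$ satisfies
\begin{equation*}
\Big|\sum_xl_xx^a\Big|\geq(\sigma/2)^{2p-1}.
\end{equation*}
In the sum $\sum_xl_x\xi\T q_1(x)$, one of the random coefficients is thus multiplied by a number of modulus at least $2^{1-2p}\sigma^{-\nu}$. The claim follows, because the characteristic function of a smooth, compactly supported density decays faster than any power. The argument for $q_2$ is identical.

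In both applications of Lemma~\ref{Lem:Mom} below, the norms of the matrices involved add up to at most $2P$. For small $\sigma$, the last term of \eqref{eq:mom} therefore contributes at most $D^{-45}$ in total for each high $\xi$.

Step 2): Fix a smooth, even probability density supported in $[-1,1]^4$, rescale it to $[-D^{-5},D^{-5}]^4$, and let $\phi$ be its $2\pi$-periodic extension. Then
\begin{equation}
\phi(v)=\sum_{\xi\in\Z^4}\phi_\xi\cos(\xi\T v),\qquad\sum_\xi|\phi_\xi|\leq CD^{20}. \label{eq:phi}
\end{equation}
For given $y$ and $q_1$ we introduce the positive semidefinite functions
\begin{equation*}
\mathbf{U}(v):=\frac1{m_yP}\sum_{g(x)=y}\phi(v-q_1(x))\,U(x),\qquad
\mathbf{V}(w):=\E_{q_2,c}\big[\phi(w-q_2(y)-c)\,V(q)\big].
\end{equation*}
Let $\alpha(v)$ and $\beta(w)$ be the scalar functions obtained by replacing $U(x)$ and $V(q)$ with one. By B2, $\alpha$ is the upper left entry of $\mathbf{U}$. It has integral one over a period cell, and attains its maximum $\alpha_0\geq(2\pi)^{-4}$ at a point $v_0\in[-1/3,1/3]^4$. Since $c$ is uniform, $\beta\leq\beta_0:=4^{-4}$ holds everywhere, with equality on $[-1/2,1/2]^4$.

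For $v,w\in[-1/2,1/2]^4$, every nonzero term in $\tr\mathbf{U}(v)\mathbf{V}(w)$ has $|q(x)-(v-w)|_\infty\leq2D^{-5}$. By \eqref{eq:fact}, this gives
\begin{equation}
\tr\mathbf{U}(v)\mathbf{V}(w)=\alpha(v)\beta_0\big(F(v-w)+O(\epsilon+D^{-5})\big). \label{eq:local}
\end{equation}
For arbitrary $v$ and $w$, it follows from \eqref{eq:fact}, B3, and \eqref{eq:phi} that
\begin{equation}
\tr\mathbf{U}(v)\mathbf{V}(w)\leq C\alpha_0,\qquad\tr\mathbf{V}(w)\leq C,\qquad\mathbf{U}(v)\preceq CD^{20}U_y/m_y. \label{eq:global}
\end{equation}
We denote by $\mathbf{U}_\text{h}$ and $\mathbf{V}_\text{h}$ the parts of the Fourier series of $\mathbf{U}$ and $\mathbf{V}$ that belong to high frequencies. From now on, $y$ is drawn independently of the other random variables, with probabilities $m_y$.

Step 3): For all $v$,
\begin{equation*}
\|\mathbf{U}_\text{h}(v)\|\leq e_1:=\frac1{m_y}\sum_{\xi\text{ high}}|\phi_\xi|\,\Big\|\sum_{g(x)=y}e^{\ii\xi\T q_1(x)}\frac{U(x)}P\Big\|.
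\end{equation*}
Property B1 gives $\sum_{g(x)=y}(U(x)/P)^2\preceq(r/P)U_y$ and $\sum_y\tr U_y^p\leq\sum_y\tr U_y\leq r$. By H\"older's inequality,
\begin{equation*}
\sum_y\big[\tr((r/P)U_y)^p\big]^{\frac1{2p}}\leq(r/P)^{\frac12}\,|\mathcal{Y}|^{1-\frac1{2p}}\,r^{\frac1{2p}}\leq\Delta.
\end{equation*}
Lemma~\ref{Lem:Mom} and \eqref{eq:phi} therefore yield $\E_{y,q_1}e_1\leq CD^{-25}$.

Step 4): Fix $q_1$. We have
\begin{equation*}
\mathbf{V}_\text{h}(w)=\sum_{\xi\text{ high}}\phi_\xi\big(\cos(\xi\T w)H^\text{c}_{\xi,y}+\sin(\xi\T w)H^\text{s}_{\xi,y}\big),
\end{equation*}
where $H^\text{c}_{\xi,y}:=\E_{q_2,c}[\cos(\xi\T(q_2(y)+c))V(q)]$, and $H^\text{s}_{\xi,y}$ is defined with the sine. Put $W_y:=U_y+m_yI\succ0$. For a symmetric matrix $H$, let
\begin{equation*}
[H]_y:=W_y^{-1/2}\,\big|W_y^{1/2}HW_y^{1/2}\big|\,W_y^{-1/2},
\end{equation*}
where $|X|:=(X^2)^{1/2}$. Since $\pm H\preceq[H]_y$, we obtain for all $w$
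\begin{equation*}
\pm\mathbf{V}_\text{h}(w)\preceq R:=\sum_{\xi\text{ high}}|\phi_\xi|\big([H^\text{c}_{\xi,y}]_y+[H^\text{s}_{\xi,y}]_y\big).
\end{equation*}

We estimate $e_2:=m_y^{-1}\tr W_yR$. Fix a high $\xi$, let $S_y$ be the matrix sign of $W_y^{1/2}H^\text{c}_{\xi,y}W_y^{1/2}$, and set $Y_y:=W_y^{1/2}S_yW_y^{1/2}$. Then $\tr W_y[H^\text{c}_{\xi,y}]_y=\tr Y_yH^\text{c}_{\xi,y}$. The matrices $Y_y$ do not depend on $q_2$ or $c$, and $V(q)$ does not depend on $y$. Using B3, we obtain
\begin{equation*}
\sum_y\tr W_y[H^\text{c}_{\xi,y}]_y=\E_{q_2,c}\operatorname{Re}\tr\Big(V(q)\,e^{\ii\xi\T c}\sum_ye^{\ii\xi\T q_2(y)}Y_y\Big)\leq C\,\E_{q_2}\Big\|\sum_ye^{\ii\xi\T q_2(y)}Y_y\Big\|.
\end{equation*}
Furthermore, $Y_y^2\preceq\|W_y\|W_y\preceq2\theta W_y$, and hence $\sum_yY_y^2\preceq4\theta I$. By Lemma~\ref{Lem:Mom}, the right-hand side is at most $C(r^{1/(2p)}\theta^{1/2}+D^{-45})\leq CD^{-45}$. The sine terms obey the same bound, so that $\E_ye_2\leq CD^{-25}$ for every $q_1$.

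Step 5): By Steps 3 and 4, we can fix $y$ and $q_1$ such that $e_1+e_2\leq CD^{-25}$. The trigonometric polynomials $\tilde U:=\mathbf{U}-\mathbf{U}_\text{h}+e_1I$ and $\tilde V:=\mathbf{V}-\mathbf{V}_\text{h}+R$ have no high frequencies, and satisfy
\begin{equation*}
\mathbf{U}\preceq\tilde U\preceq\mathbf{U}+2e_1I,\qquad\mathbf{V}\preceq\tilde V\preceq\mathbf{V}+2R.
\end{equation*}
In particular, they are positive semidefinite. By \eqref{eq:global}, $\mathbf{U}+2e_1I\preceq CD^{20}W_y/m_y$, and therefore
\begin{equation}
0\leq\tr\tilde U(v)\tilde V(w)-\tr\mathbf{U}(v)\mathbf{V}(w)\leq Ce_1+CD^{20}e_2\leq CD^{-5}. \label{eq:trunc}
\end{equation}
The function $\alpha$ is within $e_1$ of a trigonometric polynomial without high frequencies, which is bounded by $2\alpha_0$. Bernstein's inequality gives
\begin{equation}
\alpha(v_0+v/D)=\alpha_0\big(1+O(\sigma^\nu|v|+D^{-25})\big). \label{eq:alpha}
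\end{equation}

Consider the rescaled functions
\begin{equation*}
\hat U(v):=\alpha_0^{-1}\tilde U(v_0+v/D),\qquad\hat V(w):=D^4\beta_0^{-1}\tilde V(v_0+w/D),
\end{equation*}
whose frequencies lie in $D^{-1}\Z^4\cap[-1,1]^4$. Recall that $D^4\epsilon=\sigma^\nu$ and $D^{-1}\leq\sigma^\nu$. If $|v|+|w|\leq D/6$, then \eqref{eq:local}, \eqref{eq:trunc}, \eqref{eq:alpha}, and the homogeneity of $F$ imply
\begin{equation*}
|\tr\hat U(v)\hat V(w)-F(v-w)|\leq C\sigma^\nu(1+|v|+|w|)^5.
\end{equation*}
If $|v|+|w|>D/6$, the same inequality holds. Indeed, $\tr\hat U(v)\hat V(w)\leq CD^4$ by \eqref{eq:global} and \eqref{eq:trunc}, so both terms on the left are at most $C(|v|+|w|)^5/D$. For small $\sigma$, this contradicts Prop.~\ref{Prop:Band}.
\end{proof}

\section{Lower bounds}\label{Sec:Low}
Prop.~\ref{Prop:Red} is applied twice. For quartic polynomials, $g$ is a coordinate projection. For the nearly linear bounds, $g$ is chosen at random after the factorization has been fixed.

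\subsection{Quartic polynomials}
\begin{proof}[Proof of Thm.~\ref{Thm:Quartic}]
Let $S$ be an $\epsilon$-approximation of $\mathcal{P}_n$ with a lift of size $r_0$. For $q\in\mathcal{Q}_1$, the polynomial $(1-\epsilon)(1-F\circ q/F_0)$ belongs to $S$. For $x\in\mathcal{X}$, the affine function $f\mapsto F_0(1-f(x))$ is non-negative on $S$, and its value at this polynomial is within $F_0\epsilon$ of $F(q(x))$. For every $N$, Lemmas~\ref{Lem:Fact} and \ref{Lem:Norm} thus provide a normalized $2F_0\epsilon$-factorization of degree one and size $r\leq r_0+2$.

We apply Prop.~\ref{Prop:Red} with $p=1$, $\sigma=1/N$, and $N=\lfloor(2F_0\epsilon)^{-1/(4+9\nu)}\rfloor$. The map $g$ is the projection onto the first $j=\lfloor n/2\rfloor$ coordinates. Then $|\mathcal{Y}|=N^j$, and $\theta\leq rN^{-j}$ by B1. Hence $\Delta\leq2rN^{-j/2}$, and \eqref{eq:Delta} gives
\begin{equation*}
r\geq\tfrac12N^{j/2-45-90\nu}\geq C^{-1}\epsilon^{-\frac{j/2-45-90\nu}{4+9\nu}}.
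\end{equation*}
As $\nu\to0$, the fraction in the exponent tends to $j/8-45/4>n/16-12$. The claim follows by fixing a small $\nu$ and then taking $\epsilon$ small enough.
\end{proof}

\subsection{Polytopes of bounded dimension}
\begin{proposition}\label{Prop:Grid}
For every integer $k\geq2$ there exist $n$ and $d$, with $4d\leq n$, such that for all sufficiently large primes $N$, every $P^{-1/k}$-factorization of degree $d$ has size at least $P^{1-1/k}$.
\end{proposition}
\begin{proof}
We choose
\begin{equation*}
j=10^5k^3,\qquad n=20k^2j,\qquad p=40k^2,\qquad d_g=4k-1,\qquad d=(2p-1)d_g.
\end{equation*}
If the claim fails for a large prime $N$, then Lemma~\ref{Lem:Norm} gives a normalized $2P^{-1/k}$-factorization of size $r\leq2P^{1-1/k}$.

Let $\Gamma:\R^n\to\R^j$ be a polynomial map of degree at most $4k-1$, whose coefficients are independent and uniform in $\{0,\dots,N-1\}$. By interpolation over the field $\Z/N\Z$, the residues of $\Gamma(Nx)$ at any $4k$ distinct points $x\in\mathcal{X}$ are independent and uniform. For $N>4k$ and every nonzero $\xi\in(\Z/N\Z)^j$, the family $\chi_x=e^{2\pi\ii\xi\T\Gamma(Nx)/N}$ is therefore $(2k,0)$-uniform. By Lemma~\ref{Lem:Mom} and B1, the matrix $Z_\xi:=P^{-1}\sum_x\chi_xU(x)$ satisfies
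\begin{equation*}
\E\|Z_\xi\|\leq Cr^{\frac1{4k}}(r/P)^{\frac12}\leq CP^{-\frac1{4k}}\leq CN^{-j}.
\end{equation*}
Fourier inversion shows that, simultaneously for all residues $z\in(\Z/N\Z)^j$,
\begin{equation*}
\Big\|\frac1P\sum_{\Gamma(Nx)\equiv z}U(x)\Big\|\leq N^{-j}\Big(1+\sum_{\xi\neq0}\|Z_\xi\|\Big).
\end{equation*}
We fix $\Gamma$ such that the right-hand side is at most $CN^{-j}$.

Put $\sigma:=N^{-5k}$ and $g(x):=\sigma\Gamma(Nx)$. On the unit cube, the components of $\Gamma(Nx)$ lie between $0$ and $CN^{4k}<N^{5k}$, and on $\mathcal{X}$ they are integers. Thus $g$ maps $[0,1]^n$ into $[0,1]^j$, distinct points of $\mathcal{Y}$ are at least $\sigma$ apart, and $|\mathcal{Y}|\leq N^{5kj}=P^{1/(4k)}$. Each level set of $g$ in $\mathcal{X}$ lies in a single residue class, which gives $\theta\leq CN^{-j}$. Since $r^{1/(2p)}\leq P^{1/(2p)}=N^{j/4}$, it follows that
\begin{equation*}
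\Delta\leq CN^{j/4}\big(P^{-\frac1{4k}}+N^{-j/2}\big)\leq CN^{-j/4}=CN^{-25000k^3}.
\end{equation*}
On the other hand, Prop.~\ref{Prop:Red} applies with $\nu=1/9$, because $2P^{-1/k}\leq N^{-1600k^3}=\sigma^{8p}$. We have $D\leq\sigma^{-2p}=N^{400k^3}$, and hence $\Delta\geq N^{-18000k^3}$. This is a contradiction for large $N$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Thm:Polytope}]
Choose $k>\max\{1,1/\gamma\}$, take $n$ and $d$ from Prop.~\ref{Prop:Grid}, and set $d_0=4d$. After rescaling the coordinates, the polytope is the convex hull of the monomial vectors of the points in $\mathcal{X}$. Affine functions on it correspond to polynomials of degree at most $d_0$. The polynomials $z\mapsto|z-x|^2$ show that all $P$ points are vertices. Each polynomial $F\circ q$ with $q\in\mathcal{Q}_d$ defines a non-negative affine function. By Lemma~\ref{Lem:Fact}, with the roles of the two factors exchanged, a lift of size $r$ gives a factorization with zero error and size at most $r+1$. Therefore $r\geq P^{1-1/k}-1\geq P^{1-\gamma}$ for large $N$.
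\end{proof}

\subsection{Lightly damped basis functions}
\begin{proof}[Proof of Thm.~\ref{Thm:MPC}]
The proof has three steps. We construct a curve that visits all grid points, choose basis functions that contain the polynomials along this curve, and apply Prop.~\ref{Prop:Grid}. Fix an integer $k\geq3/\gamma$, take $n$ and $d$ from Prop.~\ref{Prop:Grid}, and let $\epsilon:=\zeta^\gamma$.

Step 1): For small $\zeta$, Bertrand's postulate provides a prime $N$ such that $\Lambda:=N^{1+1/k}$ satisfies
\begin{equation}
C^{-1}\zeta^{\gamma-1}\leq(2\Lambda)^n\leq\zeta^{\gamma-1}. \label{eq:choiceN}
\end{equation}
As $\zeta\to0$ we have $N\to\infty$, so the interval $[\Lambda,2\Lambda]$ eventually contains $n$ distinct primes $\Lambda_1,\dots,\Lambda_n$. Let $\omega_i:=2\pi/\Lambda_i$. Substituting $\sin z$ into the Taylor polynomial of order $kn$ of the arcsine gives a trigonometric polynomial $\psi$ of degree at most $kn$ with $\psi(z)=z+O(|z|^{kn+1})$ near zero. We define the curve $X$ by
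\begin{equation*}
X_i(t):=\frac{\psi(\omega_it)}{N\omega_i},\quad i=1,\dots,n.
\end{equation*}
It satisfies $|X(t)|\leq CN^{1/k}$ for all $t$. For each $x\in\mathcal{X}$, the Chinese remainder theorem gives an integer $t_x\in[0,(2\Lambda)^n]$ with $t_x\equiv Nx_i$ modulo $\Lambda_i$ for all $i$. Since $N\omega_i\leq2\pi N^{-1/k}$, we obtain
\begin{equation}
X(t_x)=x+O(1/P),\qquad\zeta t_x\leq\epsilon. \label{eq:visit}
\end{equation}

Step 2): Consider the real-valued functions in the span of
\begin{equation*}
e^{(-\zeta+\ii\,l\T\omega)t},\qquad l\in\Z^n,\quad\sum_i|l_i|\leq4dkn.
\end{equation*}
Once the primes $\Lambda_i$ exceed $8dkn$, the frequencies $l\T\omega$ are distinct. The dimension $s$ of this space then equals the number of such vectors $l$, which depends only on $\gamma$. The space is closed under differentiation, so an orthonormal basis $\tau$ fulfills A1 and A2. The eigenvalues of $M_s$ are the numbers $-\zeta+\ii\,l\T\omega$, and A3 holds for small $\zeta$.

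Step 3): The maps in $\mathcal{Q}_d$ have bounded coefficients, and $4d\leq n$. There is thus a number $K=CP^{1/k}$ with $0\leq F(q(X(t)))\leq K$ for all $t$ and all $q\in\mathcal{Q}_d$. The function
\begin{equation*}
e^{-\zeta t}\big(1-F(q(X(t)))/K\big)
\end{equation*}
lies in the span of $\tau$ and takes values in $[0,1]$. It therefore equals $\tau(t)\T\eta_q$ for some $\eta_q\in\mathcal{C}$.

Let $S$ be an $\epsilon$-approximation of $\mathcal{C}$ with a lift of size $r$. It contains the points $(1-\epsilon)\eta_q$, and the affine functions $\eta\mapsto K(1-\tau(t_x)\T\eta)$ are non-negative on it. By \eqref{eq:visit},
\begin{equation*}
K\big(1-(1-\epsilon)\tau(t_x)\T\eta_q\big)=F(q(x))+O(K\epsilon+1/P).
\end{equation*}
From $P\leq1/\zeta$ we get $\epsilon\leq P^{-3/k}$, so the error is at most $P^{-1/k}$ for small $\zeta$. Lemma~\ref{Lem:Fact}, Prop.~\ref{Prop:Grid}, and \eqref{eq:choiceN} now give
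\begin{equation*}
r+1\geq P^{1-1/k}\geq C^{-1}\zeta^{-(1-\gamma)\frac{k-1}{k+1}}.
\end{equation*}
Since $(1-\gamma)(k-1)/(k+1)\geq1-5\gamma/3$, we conclude that $r\geq\zeta^{-1+2\gamma}$ for small $\zeta$.
\end{proof}

\section{Additional consequences}\label{Sec:Add}

\subsection{Other formulations of model predictive control}
The bound of Thm.~\ref{Thm:MPC} cannot be avoided by abandoning the basis functions. With $\tau$ and $M_s$ as in that theorem, consider the controllable plant
\begin{equation*}
\dot x=M_s\T x+u,\qquad|\tau(0)\T x|\leq1,\qquad|u|_\infty\leq\bar u,
\end{equation*}
and let $\mathcal{F}$ be the set of initial states from which the constraints can be met for all time at finite quadratic cost. The constrained output is
\begin{equation*}
\tau(0)\T x(t)=\tau(t)\T x(0)+\int_0^t\tau(t-t')\T u(t')\,\mathrm{d}t'.
\end{equation*}
For $\epsilon=\zeta^\gamma$ and sufficiently small $\bar u>0$, this gives $\mathcal{C}\subset\mathcal{F}\subset(1+\epsilon/2)\,\mathcal{C}$. Any $\epsilon/2$-approximation of $\mathcal{F}$, divided by $1+\epsilon/2$, is then an $\epsilon$-approximation of $\mathcal{C}$.

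Suppose that the constraints of an MPC formulation are linear equations and linear matrix inequalities, jointly affine in the initial state and the decision variables. They form a lift of its set of feasible initial states. If this set is an $\epsilon/2$-approximation of $\mathcal{F}$, the constraints have size at least $\zeta^{-1+2\gamma}$, regardless of the discretization, parametrization, and terminal set.

\subsection{Hierarchies for polynomial optimization}
Let $\mathcal{K}$ be a set of quartic polynomials that are non-negative on $[0,1]^n$, for example those that have a certificate of a prescribed type. We say that $\mathcal{K}$ has error at most $\epsilon$ if it contains $f+\epsilon$ for every quartic $f$ with $0\leq f\leq2$ on the cube. In that case, $\{f\;|\;1+f\in\mathcal{K},\,1-f\in\mathcal{K}\}$ is an $\epsilon$-approximation of $\mathcal{P}_n$, and it has a lift of size $2r$ whenever $\mathcal{K}$ has one of size $r$.

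By Thm.~\ref{Thm:Quartic}, for fixed $n>192$, every hierarchy whose $l$th level has a lift of size $O(l^n)$ has an error of at least
\begin{equation*}
C^{-1}\,l^{-16n/(n-192)}.
\end{equation*}
The Schm\"udgen hierarchy has this size and an error of $O(l^{-2})$ \cite{LaurentSlot}. No other choice of multipliers, basis functions, or subdivisions, made independently of $f$ and leading to lifts of this size, can turn this algebraic rate into a superpolynomial one.

\end{document}
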